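# Shannon Capacity Determines the Cost of Computing an Equilibrium of Smoothed Unrolling (SMUG)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled networks for magnetic resonance imaging (MRI) can change their output markedly when the number of steps changes. Smoothed Unrolling (SMUG) counters this by averaging a bounded denoiser over Gaussian noise at every step, but its analysis gives a contraction only at very large noise levels. We ask how many denoiser calls are needed, at an arbitrary noise level, to find an image that a further SMUG step leaves almost unchanged. The norm bound, the data-consistency step and the smoothing noise together form a power-constrained Gaussian channel, and its Shannon capacity $C$ gives the answer. A non-adaptive solver needs $e^{C+o(C)}$ calls for any tolerance $e^{-o(C)}$, provided the channel gain is $e^{o(C)}$. Its cost is bounded independently of the image size. Conversely, at bounded signal-to-noise ratio and vanishing tolerance, every adaptive randomized solver needs $e^{C-o(C)}$ calls, even for ReLU denoisers. The same exponent governs Weighted SMUG when the weights have subexponential dynamic range. For Cartesian MRI, we give the exponent in closed form.

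## I. Introduction

Accelerated MRI recovers an image from undersampled k-space data. Model-based networks such as MoDL [2] alternate a learned denoiser with a data-consistency step. Deep equilibrium methods [3] remove the choice of depth by defining the reconstruction as a fixed point of this alternation.

Liang et al. [1] proposed SMUG, which applies randomized smoothing [4] to the denoiser in each step. They observed that it tolerates changes of depth about as well as a deep equilibrium model. Their theorem assumes only that the denoiser is bounded, and it controls sensitivity by a geometric sum. For undersampled data, the ratio of this sum is below one only if the noise level in a single coordinate is comparable to the norm of the whole denoised image. Outside that range, an equilibrium still exists by Brouwer's theorem. To our knowledge, the cost of finding one has not been studied.

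Efficient fixed-point methods typically need a contractive, nonexpansive or mildly expansive map [5], [6]. For general Lipschitz maps in dimension $d$, Hirsch, Papadimitriou and Vavasis [7] proved exponential query lower bounds, and Chen and Deng [8] obtained the order $\epsilon^{-(d-1)}$ in fixed dimension. Rubinstein [9] used error-correcting codes to prove a $2^{\Omega(d)}$ lower bound in the Euclidean norm. That encoding loses a constant factor in the exponent, as discussed in [10]. None of these results exploits Gaussian smoothing or identifies an exponent for smoothed maps.

Two other notions of smoothness are related. Attias et al. [11] find fixed points of randomly perturbed $O(1)$-Lipschitz maps in time $2^{O(d)}\log(1/\epsilon)$. Here the map is worst-case, and its Lipschitz constant can grow like $\sqrt d$. Daskalakis et al. [12] find smooth Nash equilibria with a number of queries independent of the number of actions. Theirs is the closest precedent for our solver, which follows their plan of generating candidates from one sample and testing them on another.

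### A. Contributions

- We give a solver whose number of denoiser calls is bounded independently of the image size. The leading exponent is the capacity of a Gaussian channel defined by the data-consistency step.
- We prove a lower bound with the same leading exponent. It holds against adaptive randomized solvers, for ReLU denoisers, and with access to Jacobians.
- We extend the result to Weighted SMUG and show that some restriction on its weights is necessary.

### B. Paper Organization

Section II defines the problem and the channel. Section III states the results, Section IV evaluates them for Cartesian MRI, and Section V discusses their scope. The two main proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Setup of Smoothed Unrolling

We regard complex images as vectors in $\mathbb R^d$. Norms are Euclidean or spectral, logarithms are natural, and $Z$ is a standard Gaussian vector with density $\varphi$. Let $A$ be the forward operator, $y$ the measurements and $\lambda>0$ the regularization parameter. The denoiser $\mathcal D$ is a Borel map with $\|\mathcal D(x)\|\le R$ for all $x$.

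One SMUG step is $x\mapsto b+Hg(x)$, where
$$
g(x)=\mathbb E\,\mathcal D(x+\sigma Z),\qquad H=\lambda(A^HA+\lambda I)^{-1},\qquad b=\lambda^{-1}HA^Hy .
$$

### B. Equilibria and Their Cost

We call $x$ an **$\epsilon$-equilibrium** if
$$
\|A^H(Ax-y)+\lambda(x-g(x))\|\le\epsilon\lambda R. \tag{1}
$$
Substitute $x=b+RHu$ and put
$$
K=\frac R\sigma H,\qquad f(z)=\frac{\mathcal D(b+\sigma z)}R,\qquad G(u)=\mathbb Ef(Ku+Z).
$$
Then $\|f\|\le1$, and (1) is equivalent to $\|G(u)-u\|\le\epsilon$. A further SMUG step moves $x$ by $RH(G(u)-u)$.

In the same coordinates, Weighted SMUG [1] uses
$$
G(u)=\frac{\mathbb E[w(Ku+Z)f(Ku+Z)]}{\mathbb E[w(Ku+Z)]},
$$
where $w$ is the weighting encoder. We assume $1/\Lambda\le w\le1$, so $\Lambda=1$ is ordinary SMUG.

A **solver** knows $A,y,\lambda,\sigma,R$ and $\Lambda$. Each call evaluates $f$ and $w$ at a point that it chooses, possibly adaptively and at random. Other computation is free. Let $Q_\Lambda(K,\epsilon)$ be the least number of calls with which a solver returns an $\epsilon$-equilibrium with probability at least $2/3$ for every admissible $f$ and $w$. Write $Q=Q_1$.

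Unrolling for $N$ steps with $T$ noise samples per step is a solver with $NT$ calls. The model also covers Anderson acceleration, quasi-Newton methods and homotopy methods.

### C. The Data-Consistency Channel

Between two applications of the denoiser, the state passes through
$$
u\longmapsto Ku+Z,\qquad \|u\|\le1 .
$$
This is a Gaussian channel with a power constraint. Choose a basis in which $K=\operatorname{diag}(k_i)$, with $\kappa:=k_1\ge\dots\ge k_d>0$. The capacity at unit power is given by water-filling [15]:
$$
C=\tfrac12\sum_i\log(1+k_i^2p_i),\qquad p_i=(\mu-k_i^{-2})_+,\qquad\sum_ip_i=1. \tag{2}
$$
A coordinate is *active* if $p_i>0$. Put $P=\operatorname{diag}(p_i)$, let $q$ be the density of $\mathcal N(0,I+KPK)$, and define the information density
$$
\iota(u,z)=\log\frac{\varphi(z-Ku)}{q(z)} .
$$

In every dimension,
$$
C\le\kappa^2/2\le R^2/(2\sigma^2). \tag{3}
$$
The geometric ratio in [1, Theorem 1] equals $\sqrt{2/\pi}\,\kappa$ when $R=\sup\|\mathcal D\|$. That theorem therefore gives a contraction only within the range $C<\pi/4$. We study the following questions beyond this range.

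> **(Q1)** *Can an equilibrium be found with a number of calls bounded independently of the image size?*
>
> **(Q2)** *What is the best possible exponent, and can adaptivity improve it?*
>
> **(Q3)** *Do the learned weights of Weighted SMUG change the answer?*

## III. Methodology

### A. Solution to (Q1): Sampling from the channel output

The solver evaluates the denoiser at independent points $z_1,\dots,z_n$ drawn from $q$. For a threshold $W\ge1$, define
$$
\psi_u(z)=e^{\iota(u,z)}\mathbf 1\{e^{\iota(u,z)}\le W\},\qquad
\widehat G(u)=\frac{\sum_j\psi_u(z_j)w(z_j)f(z_j)}{\sum_j\psi_u(z_j)w(z_j)}, \tag{4}
$$
with $\widehat G(u)=f(z_1)$ if the denominator vanishes.

We do not attempt to control $\widehat G$ on the whole unit ball, whose dimension may exceed $n$. Instead, the solver uses two independent samples.

1. From the first sample, it forms the set $U$ of all averages of $r$ values $f(z_j)$, with repetition allowed.
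2. From the second sample, it forms $\widehat G$ and returns a minimizer of $\|\widehat G(u)-u\|$ over $U$.

**Theorem 1.** *There is an absolute constant $c$ such that, for every $K$, every $\Lambda\ge1$ and every $0<\epsilon<1$,*
$$
\log Q_\Lambda(K,\epsilon)\le C+c\big(\sqrt{C\ell}+\ell\big),\qquad \ell=\log\frac{(2+\kappa)\Lambda}{\epsilon}.
$$
*The non-adaptive solver above achieves this bound for suitable $n,r,W$.*

Appendix A contains the proof. By (3), the right-hand side is bounded in terms of $R/\sigma$, $\Lambda$ and $\epsilon$ alone. A sample size near $e^C$ is familiar from channel resolvability [13] and importance sampling [14], where the distribution to be simulated is given. Here it is the output law of an unknown fixed point.

### B. Answer to (Q2): Capacity is the optimal exponent

Evaluating $G$ at one point to accuracy $\epsilon$ takes only $O(\epsilon^{-2})$ calls when $\Lambda=1$. An adaptive solver might therefore be expected to beat Theorem 1 by a wide margin. It cannot improve the exponent.

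**Theorem 2.** *For every $s\ge2$ and $0<\delta<1$, there are $\epsilon_0>0$ and $C_0$ with the following property. If $C\ge C_0$ and $\kappa^2\le sC$, then*
$$
Q(K,\epsilon_0)\ge e^{(1-\delta)C}.
$$
*This remains true if the denoiser must be a ReLU network and each call also returns its Jacobian, wherever that exists.*

The condition $\kappa^2\le sC$ bounds the channel's energy per nat. It holds in both imaging regimes of Section IV.

The proof, in Appendix B, hides a curve with almost $e^C$ segments on the unit sphere. The curve passes through a code of rate close to capacity, so the denoiser can locate its position despite the smoothing noise. Depending on the estimated norm of the state, the denoiser steps forward, steps backward or returns to the start. Every approximate equilibrium then lies at the far end of the curve.

Hiding a path and surrounding it with a backward flow is due to [7], and embedding the path with a code is due to [9]. The new difficulty is to do both at capacity while excluding spurious equilibria caused by decoding errors.

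### C. Answer to (Q3): The effect of weighted smoothing

**Corollary 1.** *Along any sequence of problems with $C\to\infty$, $\kappa^2=O(C)$, $\epsilon\to0$ and $\log(\Lambda/\epsilon)=o(C)$,*
$$
\log Q_\Lambda(K,\epsilon)=(1+o(1))\,C .
$$

*Proof.* In Theorem 1 we have $\ell=o(C)$. For the lower bound, $w\equiv1$ is admissible, and eventually $\epsilon\le\epsilon_0$ for each fixed $\delta$ in Theorem 2. ∎

A sigmoid output layer, as used in [1], does not by itself bound $\Lambda$. Some bound is necessary.

**Proposition 1.** *For every fixed $K$, $Q_\Lambda(K,1/2)\to\infty$ as $\Lambda\to\infty$.*

*Proof.* Fix a unit vector $e$ and $n$ disjoint balls. Choose one ball and a sign uniformly at random. On that ball set $w=1$ and $f=\pm e$. Elsewhere set $w=1/\Lambda$ and $f=0$.

For large $\Lambda$, we have $\|G(u)\mp e\|\le1/4$ whenever $\|u\|\le2$. Hence every $1/2$-equilibrium reveals the sign. A solver with $Q$ calls finds the chosen ball with probability at most $Q/n$, so it succeeds with probability at most $1/2+Q/(2n)$. Thus $Q\ge n/3$. ∎

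## IV. Examples

Consider single-coil Cartesian MRI with a unitary Fourier transform, $\lambda=1$ and sampling rate $\chi<1$. The matrix $H$ equals $1$ on unsampled frequencies and $1/2$ on sampled ones. With $\mathrm{snr}=R^2/(d\sigma^2)$, formula (2) becomes
$$
\frac Cd=\begin{cases}
\dfrac{1-\chi}2\log\Big(1+\dfrac{\mathrm{snr}}{1-\chi}\Big),&\mathrm{snr}\le3(1-\chi),\\[3mm]
\dfrac12\log(1+3\chi+\mathrm{snr})-\chi\log2,&\mathrm{snr}\ge3(1-\chi).
\end{cases} \tag{5}
$$
Take $\epsilon$ and $\Lambda$ as in Corollary 1.

**Fixed intensity and noise level.** If $\mathrm{snr}$ and $\chi$ are fixed as $d\to\infty$, then $\kappa^2=d\,\mathrm{snr}=O(C)$. Formula (5) is therefore the exact exponential rate per coordinate. A search over a net, using only the Lipschitz bound of [1], would take $e^{\Omega(d\log d)}$ calls.

**Images large relative to $R^2/\sigma^2$.** If $R/\sigma\to\infty$ and $(1-\chi)d\sigma^2/R^2\to\infty$, then
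$$
\log Q_\Lambda=(1+o(1))\frac{R^2}{2\sigma^2}.
$$
The leading term is $\pi/4$ times the square of the geometric ratio in [1, Theorem 1].

## V. Discussion and Conclusion

Smoothing makes the query cost of an equilibrium bounded independently of the dimension, under the sole assumption that the denoiser is bounded. The exponent of that cost is the capacity of the data-consistency channel. Since this capacity is very large at practical noise levels, rapid convergence of a trained SMUG network must depend on properties beyond boundedness and smoothing.

These are worst-case, black-box statements. The networks in Theorem 2 are very large. The solver in Theorem 1 enumerates many candidates, and the equilibrium it finds need not be attracting or close to the true image.

The tolerance must tend to zero in Corollary 1. Indeed, applying Theorem 1 to $(1-\epsilon/2)\mathcal D$ at tolerance $\epsilon/2$ replaces $\mathrm{snr}$ in (5) by $(1-\epsilon/2)^2\mathrm{snr}$. We leave open the exact exponent at fixed tolerance, and the regime $\kappa^2/C\to\infty$.

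## Appendix A. Proof of Theorem 1

### A. Preliminary of Theorem 1

Put $v_i=1+k_i^2p_i=\max(1,\mu k_i^2)$. Then $1-1/v_i=p_i/\mu$, and so
$$
\frac1\mu=\sum_i\Big(1-\frac1{v_i}\Big)\le\sum_i\log v_i=2C. \tag{6}
$$

**Lemma 1.** *Let $x>0$. Each statement below holds with probability at least $1-2e^{-x}$.*

*(a) If $\|u\|\le1$, then $\iota(u,Ku+Z)\le C+4\sqrt{Cx}$.*

*(b) If $u$ is supported on active coordinates and $\|u\|^2\le3/2$, then*
$$
\iota(u,Ku+Z)\ge\min(1,\|u\|^2)\,C-4\sqrt{Cx}-x .
$$

*Proof.* With $a_i=p_i/(2\mu)$, expanding the Gaussian densities gives
$$
\iota(u,Ku+Z)=\Big(C+\sum_i\frac{k_i^2u_i^2}{2v_i}-\frac1{2\mu}\Big)+\sum_i\frac{k_iu_i}{v_i}Z_i-\sum_ia_i(Z_i^2-1).
$$
We have $k_i^2/v_i\le1/\mu$, with equality on active coordinates. By (6), the bracket is at most $C$ in case (a) and at least $\min(1,\|u\|^2)C$ in case (b).

The linear term has variance at most $\|u\|^2/\mu\le3C$. Each of its tails beyond $\sqrt{6Cx}$ therefore has probability at most $e^{-x}$.

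For $a_i\ge0$, the Laurent–Massart inequalities [16, Lemma 1] state that each of the events
$$
\sum_ia_i(Z_i^2-1)\le-2\|a\|\sqrt x,\qquad \sum_ia_i(Z_i^2-1)\ge2\|a\|\sqrt x+2x\max_ia_i
$$
has probability at most $e^{-x}$. Here $a_i\le1/2$ and $\|a\|^2\le C/2$. Both claims follow because $\sqrt6+\sqrt2<4$. ∎

### B. Proof of Theorem 1

Set
$$
\tau=\frac\epsilon{13(1+\kappa)\Lambda^2},\qquad W=e^{C+4\sqrt{C\log(2/\tau)}},\qquad r=\lceil\tau^{-2}\rceil,
$$
and let $Y=4Wr/\tau^2$ and $n=\lceil3Y\log Y\rceil$.

*Accuracy at one point.* Fix $\|u\|\le1$ and a function $h$ with $\|h\|\le1$. By Lemma 1(a), $\mathbb E_q[\psi_uh]$ is within $\tau$ of $\mathbb Eh(Ku+Z)$. Moreover, $\psi_u\le W$ and $\mathbb E_q\psi_u^2\le W$.

We use the Hilbert-space Bernstein inequality [17]. If $X_j$ are independent and centered, $\|X_j\|\le B$ and $\sum_j\mathbb E\|X_j\|^2\le V$, then
$$
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).
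$$
Take $B=2W$, $V=nW$ and $t=n\tau$. The sample mean of $\psi_uh$ is then within $2\tau$ of $\mathbb Eh(Ku+Z)$, except with probability $2e^{-n\tau^2/(4W)}$.

If $G=a/t$ with $t>0$, and $\hat a=\hat t\,\widehat G$ with $\|\widehat G\|\le1$, then
$$
\|\widehat G-G\|\le\frac{\|\hat a-a\|+|\hat t-t|}t. \tag{7}
$$
Apply the preceding estimate to $h=wf$ and $h=w$, and use $t\ge1/\Lambda$. This gives
$$
\Pr\big(\|\widehat G(u)-G(u)\|>4\Lambda\tau\big)\le4e^{-n\tau^2/(4W)}. \tag{8}
$$

*A good candidate.* By [1, Lemma 1], $u\mapsto\mathbb Eh(Ku+Z)$ is $\sqrt{2/\pi}\,\kappa$-Lipschitz whenever $\|h\|\le1$. By (7), $G$ is therefore $2\Lambda\kappa$-Lipschitz. It maps the unit ball to itself, so it has a fixed point $u^*$, which we choose before sampling.

Apply (8) at $u^*$ to the first sample. Outside the exceptional event, $u^*$ is within $4\Lambda\tau$ of a convex combination of the $f(z_j)$. The average of $r$ independent draws from that combination has mean squared error at most $1/r\le\tau^2$. This is Maurey's argument [18]. Hence some element of $U$ is within $5\Lambda\tau$ of $u^*$, and its residual is at most $5\Lambda\tau(1+2\Lambda\kappa)$.

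*Selection.* The set $U$ lies in the unit ball, has at most $n^r$ elements and is independent of the second sample. Apply (8) to each element. The total failure probability, including the first stage, is at most
$$
8n^re^{-n\tau^2/(4W)}=8\big(ne^{-n/Y}\big)^r\le8/Y<1/3 .
$$
On success, the output has residual at most $5\Lambda\tau(1+2\Lambda\kappa)+8\Lambda\tau\le\epsilon$. Finally, $\log(1/\tau)=O(\ell)$, so $\log(2n)\le C+O(\sqrt{C\ell}+\ell)$. ∎

## Appendix B. Proof of Theorem 2

### A. Preliminary of Theorem 2

Throughout, $o(1)$ refers to $C\to\infty$, uniformly over all $K$ with $\kappa^2\le sC$. By (3), $\kappa\to\infty$ as well.

For $v\ge1$, we have $\log v\le(1-1/v)(1+\log v)\le2\sqrt v\,(1-1/v)$. Summing over $v_i\le\mu\kappa^2$ gives $C\le\sqrt{\mu\kappa^2}/\mu$. Consequently,
$$
1<\mu\kappa^2\le s^2. \tag{9}
$$

Fix $0<\zeta\le1/10$ and an integer $L\ge1$. Split the active coordinates into $L$ groups, assigning each in turn to a group of least total power. Since $p_i\le\mu$, each group power $P_l$ is within $\mu=o(1)$ of $1/L$.

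Let $\xi_0,\xi_1,\dots$ be independent. The vector $\xi_j$ is the projection of an $\mathcal N(0,P)$ vector onto group $l=j\bmod L$, conditioned on $\big|\|\xi_j\|^2-P_l\big|\le\zeta P_l$. Before conditioning, its squared norm has variance at most $2\mu$, so the conditioning event has probability $1-o(1)$.

Define the sliding-window code
$$
c_j=\xi_j+\dots+\xi_{j+L-1}.
$$
For large $C$, the law of $c_j$ is at most $2\,\mathcal N(0,P)$ as a measure, and
$$
\big|\|c_j\|^2-1\big|\le\zeta,\qquad\|c_{j+1}-c_j\|\le3/\sqrt L. \tag{10}
$$
The codewords are almost surely distinct. Given $J$, let $\hat j(z)$ minimize $\|z-Kc_j\|$ over $0\le j<J$, with ties broken by the lexicographic order of the vectors $c_j$.

The next lemma combines Shannon's threshold argument [19] with concentration over the random codebook, a device familiar from arbitrarily varying channels [20]. It protects every codeword without expurgation.

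**Lemma 2.** *There is $r=r(s,\zeta)>0$, independent of $L$, with the following property. If $J\le e^{(1-3\zeta)C}$, then with probability $1-o(1)$ the code satisfies*
$$
\Pr_Z\big(|\hat j(Ku+Z)-i|\ge L\big)\le e^{-r^2C}
$$
*for all $0\le i<J$ and all $u$ with $\|u-c_i\|\le r$. We call such a code good.*

*Proof.* Put $a=\min\{\zeta^2/25,\,1/(8s^6)\}$ and $\Theta=(1-2\zeta)C$. Call $j$ *far* from $i$ if $|j-i|\ge L$. In that case $c_i$ and $c_j$ are independent.

For $1\le v\le s^2$, we have $1+4s^6(v-1)\ge v^4$. For a far pair, it follows that
$$
\mathbb E\,e^{-s^6\|K(c_i-c_j)\|^2}\le4\prod_l\big(1+4s^6(v_l-1)\big)^{-1/2}\le4e^{-4C}.
$$
Markov's inequality and a union bound show that, with probability at least $1-4e^{-C}$, all far pairs satisfy
$$
\|K(c_i-c_j)\|^2\ge C/s^6. \tag{11}
$$

For $z=Kc_i+Z$ and $j$ far from $i$, define
$$
e_{ij}=\Pr_Z\big(\iota(c_j,z)\ge\max\{\Theta,\iota(c_i,z)\}\big).
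$$
This event requires $\|z-Kc_j\|\le\|z-Kc_i\|$. Under (11), a Gaussian tail bound therefore gives
$$
e_{ij}\le e^{-\|K(c_i-c_j)\|^2/8}\le e^{-aC}.
$$
For fixed $z$, the mean of $e^{\iota(c,z)}$ over $c\sim\mathcal N(0,P)$ equals one. Markov's inequality then gives
$$
\sum_{j\text{ far from }i}\mathbb E[e_{ij}\mid c_i]\le2Je^{-\Theta}\le2e^{-aC}.
$$

Fix $i$ and a residue class modulo $L$. Given $c_i$, the variables $\min(1,e^{aC}e_{ij})$ for far $j$ in this class are independent, lie in $[0,1]$ and have total mean at most $2$. The exponential of their sum has mean at most $e^{2(e-1)}\le e^4$. The sum thus exceeds $2C$ with probability at most $e^{4-2C}$.

Take a union bound over $i$ and the classes, and use (11). With probability $1-o(1)$, we obtain $\sum_je_{ij}\le2LCe^{-aC}$ for every $i$.

By Lemma 1(b) with $x=aC$, the event $\iota(c_i,z)<\Theta$ has probability at most $2e^{-aC}$. The probability of decoding a far index from $Kc_i+Z$ is therefore at most
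$$
(2+2LC)e^{-aC}\le e^{-aC/2}
$$
for large $C$. Finally, Cauchy–Schwarz gives, for every event $E$,
$$
\Pr(Ku+Z\in E)\le e^{\|K(u-c_i)\|^2/2}\Pr(Kc_i+Z\in E)^{1/2}.
$$
With $r^2=a/(4s)$, the resulting error probability is at most $e^{-aC/8}\le e^{-r^2C}$. ∎

### B. Proof of Theorem 2

Put $\zeta=\delta/10$. Constants in $O(\cdot)$ depend only on $s$ and $\zeta$.

**Step 1: Choosing the coordinates.** Let $m$ be the smaller of $\lceil\kappa^3\rceil$ and the number of active coordinates. There are at least $1/\mu$ active coordinates, so (9) gives $m\to\infty$. It also gives $k_i^2\ge\kappa^2/s^2$ for $i\le m$.

We claim that coordinates $3,\dots,m$ have capacity $(1-o(1))C$. Suppose that active coordinates remain beyond $m$, with total power $\bar p$. Since $p_m\le1/m$, they contribute at most $\bar p/(2(\mu-1/m))$ to (2). Spreading their power equally over the first $m$ coordinates gains
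$$
\frac m2\log\Big(1+\frac{\bar p}{m\mu}\Big)\ge\frac{\bar p}{2(\mu+1/m)}.
$$
Here $m\mu\ge\kappa$, so by (6) the net loss is $O(C/\kappa)$. Whether or not this redistribution is needed, deleting the first two coordinates loses $O(1)$ by (9). This proves the claim.

The hard denoiser will read and write only the first $m$ coordinates. Projection onto them cannot increase the residual. We may therefore work in $\mathbb R^m$, with $K$ restricted accordingly.

Write $u=(u^\circ,u')\in\mathbb C\times\mathbb R^{m-2}$. The component $u^\circ$ will serve as a clock. Put
$$
\theta=\sqrt{1-2\zeta},\qquad K'=\theta\operatorname{diag}(k_3,\dots,k_m).
$$
By concavity of the logarithm, $K'$ has capacity $C'\ge(1-2\zeta-o(1))C$. In particular, $\|K'\|^2\le2sC'$ for large $C$.

Apply Lemma 2 to $K'$, with $r=r(2s,\zeta)$ and $L=\lceil36/r^2\rceil$. Set $B=12L$ and $\omega=2\pi/B$. Let $J=nB$, where $n$ is the largest even integer with $nB\le e^{(1-3\zeta)C'}$.

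**Step 2: The denoiser.** Let $c(t)$ interpolate $c_0,\dots,c_J$ linearly. For $0\le t\le J$, define
$$
\gamma(t)=\big(\beta(t)e^{\mathrm i\omega t},\ \theta c(t)\big),\qquad\beta(t)=\sqrt{1-\theta^2\|c(t)\|^2}\ge\sqrt\zeta .
$$
Extend $\gamma$ to $\mathbb R$ by clamping $t$ to $[0,J]$. By (10), it is an $O(1)$-Lipschitz curve on the unit sphere.

Given $z=(z^\circ,z')$, compute
$$
\hat u=K^{-1}z,\qquad\hat\nu=\|\hat u\|^2-\operatorname{tr}K^{-2},\qquad\hat j=\hat j(z').
$$
Let $\hat t\in[\hat j-B/2,\hat j+B/2)$ satisfy $\omega\hat t\equiv\arg\hat u^\circ\pmod{2\pi}$, with $\arg0=0$. For a small constant $\Delta>0$, put $\rho=\Delta^{3/2}$ and
$$
f(z)=\begin{cases}
\gamma(\hat t+\Delta),&\hat\nu\ge1-\rho,\\
\gamma(\hat t-\Delta),&1-3\rho\le\hat\nu<1-\rho,\\
\gamma(0),&\hat\nu<1-3\rho .
\end{cases} \tag{12}
$$
We first take $\Delta$ sufficiently small in terms of $s$ and $\zeta$, and then take $C$ sufficiently large. In particular, $o(1)$ errors can be absorbed into $O(\Delta^2)$.

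**Step 3: Every approximate equilibrium reveals the end of the curve.** Assume that the code is good and $\|G(u)-u\|\le\Delta^2$. For $z=Ku+Z$, we show that
$$
\Pr_Z(\hat j\ge J-B)=1-o(1). \tag{13}
$$
All estimates in this step are uniform over such $u$ and over good codes.

Let $\nu=\|u\|^2$, and let $\pi_+,\pi_-,\pi_0$ be the probabilities of the three branches of (12). We have $\|u\|\le2$ and $\big|\nu-\|G(u)\|^2\big|\le3\Delta^2$. The statistic $\hat\nu$ has mean $\nu$ and variance
$$
4\|K^{-1}u\|^2+2\operatorname{tr}K^{-4}=O(\kappa^{-2}+m\kappa^{-4})=o(1).
$$
Likewise, $\mathbb E|\hat u^\circ-u^\circ|^2=o(1)$.

If $\nu<1-4\rho$, then $\pi_0=1-o(1)$ and $\|G(u)\|=1-o(1)$, a contradiction. Thus $\nu\ge1-4\rho$. Since $\|f\|\equiv1$,
$$
\mathbb E\|f(z)-u\|^2=1-\|G(u)\|^2+\|G(u)-u\|^2\le5\rho. \tag{14}
$$
In particular, $\|\gamma(t_0)-u\|\le\sqrt{5\rho}$ for some $t_0\in[0,J]$.

Call $t\in[0,J]$ *near* if $\|\gamma(t)-u\|\le r/4$. For small $\Delta$, the time $t_0$ is near. If $t$ is near and $i=\min(\lfloor t\rfloor,J-1)$, then
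$$
\|u'/\theta-c_i\|\le\frac r{4\theta}+\frac3{\sqrt L}\le r .
$$
Since $z'=K'(u'/\theta)+Z'$, goodness gives $|\hat j-t|\le L$ with probability $1-o(1)$. Any two near times are therefore within $2L$ of each other.

The clock component satisfies $|u^\circ|\ge\sqrt\zeta/2$. Hence there is a real number $t_*$ with $\omega t_*\equiv\arg u^\circ$ and $|t_*-t_0|=O(\sqrt\rho)\le1$. With probability $1-o(1)$, we have $|\hat j-t_*|\le L+1<B/2-1$. It follows that $\hat t-t_*\to0$ in probability.

Let $t_\pm$ be $t_*\pm\Delta$ clamped to $[0,J]$. Then
$$
u=\pi_+\gamma(t_+)+\pi_-\gamma(t_-)+\pi_0\gamma(0)+O(\Delta^2). \tag{15}
$$
Multiply the clock component by $e^{-\mathrm i\omega t_*}$ and take imaginary parts:
$$
\pi_+\beta(t_+)\sin\omega(t_+-t_*)+\pi_-\beta(t_-)\sin\omega(t_--t_*)-\pi_0\beta(0)\sin\omega t_*=O(\Delta^2). \tag{16}
$$
There are three cases.

*Case 1: $\nu<1-2\rho$ and $0$ is not near.* Here $\pi_+=o(1)$, and (14) gives $\pi_0=O(\rho)$. Also $t_*\ge\Delta$, since otherwise $t_0=O(\sqrt\rho)$ and $0$ would be near. Thus $\Delta\le t_*-t_-\le1$. Equation (16) gives $\sin\omega\Delta=O(\Delta^{3/2})$, which is false for small $\Delta$.

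*Case 2: $\nu<1-2\rho$ and $0$ is near.* Again $\pi_+=o(1)$, and now $-1\le t_*\le2L+1\le B/4$. The last two terms of (16) have the same sign. Their sum has magnitude at least
$$
(1-o(1))\sqrt\zeta\,\sin\big(\omega\min(|t_*|,\Delta)\big).
$$
Hence $|t_*|=O(\Delta^2)$, so $t_-=0$. Equation (15) gives $u=\gamma(0)+O(\Delta^2)$, contradicting $\nu<1-2\rho$.

*Case 3: $\nu\ge1-2\rho$.* Here $\pi_0=o(1)$. A convex combination of two unit vectors at distance $O(\Delta)$ has squared norm $1-O(\Delta^2)$. Thus (15) gives $\nu\ge1-\rho/2$, and so $\pi_+=1-o(1)$.

If $t_*+\Delta\le J$, then $\Delta\le t_+-t_*\le1$, which contradicts (16). Therefore $t_*>J-\Delta$, and $\hat j\ge J-L-2\ge J-B$ with probability $1-o(1)$.

Only Case 3 can occur, and (13) follows.

**Step 4: The end is hard to find.** We use a local rewiring argument, in the spirit of [10]. This step does not condition on the code being good.

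The packets $X_l=(\xi_{lB},\dots,\xi_{lB+B-1})$, $0\le l\le n$, are independent and identically distributed. The arc of $\gamma$ over $[lB,(l+1)B]$ is determined by $(X_l,X_{l+1})$, by a rule that does not depend on $l$. Regard this arc as the edge $l\to l+1$ of a directed path $\mathcal P$. It owns the codewords $c_{lB},\dots,c_{lB+B-1}$.

Name each edge by its tail, and say that a query *hits* the edge owning $c_{\hat j}$. The displacement $\hat t\pm\Delta-\hat j$ depends only on $z$ and the position of that codeword within its edge, and it has magnitude less than $B$. The answer to a query is therefore determined by $z$, $X_0$, the hit edge and its adjacent edges. The same rule defines an oracle for any disjoint union of directed paths and cycles on the packets, with clamping at the ends of paths.

*Claim.* A procedure making $Q'$ queries to $f$ hits edge $n-1$ with probability at most $10Q'/n$.

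To prove this, fix the procedure's randomness and choose $h$ uniformly from $\{1,\dots,n/2\}$. Form $\mathcal P_h$ by replacing the edge $h\to h+1$ with $n\to h+1$. This leaves a path ending at $h$ and a cycle with $n-h\ge n/2$ edges. Consider two events.

- The run on $\mathcal P$ hits one of the edges $h-1,h,h+1$. This run is independent of $h$, so the event has probability at most $6Q'/n$.
- The run on $\mathcal P_h$ hits edge $n-1$ or edge $n$. Given $h$, cyclically rotating $X_{h+1},\dots,X_n$ preserves their law and leaves the oracle unchanged. All cycle edges are thus equally likely to be hit, so the event has probability at most $4Q'/n$.

Suppose that neither event occurs. Whenever the two runs make the same query, each selects a codeword on an edge common to both graphs. The decoder ranks codewords without reference to their indices, so both select the same one. Its edge is none of $h-1,h+1,n-1$, and so it has the same adjacent edges in both graphs. The answers agree.

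By induction, the two runs coincide. In particular, the run on $\mathcal P$ never hits edge $n-1$. This proves the claim.

**Step 5: Passing to ReLU networks.** For a positive integer $V$, define $f_V$ as follows. Clip each input coordinate to $[-V,V]$, then interpolate $f$ affinely on a fixed triangulation of the grid cells of side $1/V$.

The map $f_V$ has norm at most one and is continuous and piecewise affine, with finitely many pieces. Every such map is computed by a ReLU network [21, Theorem 2.1]. The partition into pieces is known in advance, and each piece is determined by at most $m+1$ values of $f$. A value-and-Jacobian call to $f_V$ can therefore be simulated with $m+1$ queries to $f$.

The map $f$ is continuous outside finitely many hyperplanes and two ellipsoidal surfaces. Hence $f_V\to f$ almost everywhere as $V\to\infty$. Writing $G_V$ for the smoothed map of $f_V$, dominated convergence gives
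$$
\sup_{\|u\|\le2}\|G_V(u)-G(u)\|\le\int\|f_V(z)-f(z)\|\sup_{\|u\|\le2}\varphi(z-Ku)\,dz\longrightarrow0 .
$$
Put $\epsilon_0=\Delta^2/2$. Choose a deterministic $V$ for which the left-hand side is at most $\epsilon_0$ with probability at least $0.99$ over the code.

Suppose that a solver finds an $\epsilon_0$-equilibrium with $Q$ calls and probability at least $2/3$ for every admissible ReLU denoiser. Run it on $f_V$, take its output $u$, and make one further query to $f$ at $Ku+Z$, with fresh noise. By Lemma 2 and (13), this procedure hits edge $n-1$ with probability at least $2/3-0.01-o(1)\ge1/2$.

Step 4 now gives $(m+1)Q+1\ge n/20$. Since $B=O(1)$ and $\log m=O(\log C)$,
$$
\log Q\ge(1-3\zeta)(1-2\zeta)C-o(C)\ge(1-\delta)C
$$
for all sufficiently large $C$. ∎
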